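# When the Missing Rate Changes: A Runge Phenomenon for Adaptive Linear Regression

Claude

*Autonomous unpublished manuscript*

Adaptive linear regression lets the coefficients of a linear model be polynomials of degree $t$ in the missingness pattern. We determine how far its accuracy carries over to a test set with a different amount of missing data. We assume squared loss, unlimited training data, and features missing independently and completely at random, at rate $p$ in training and $q\ne p$ in testing. For covariances with condition number at most $\kappa$, we find the exact exponential rate in $t$ of the excess test risk of the least-squares fit, in the worst case over all dimensions. Past an explicit threshold on the shift, this risk grows exponentially while the excess training risk decays exponentially. Without a bound on $\kappa$, the worst case over all dimensions is still finite and equals $(\Theta(t))^{2t}$. When $q=0$, both lower bounds hold along a subsequence of degrees. If the rate changes for only some of the $d$ features, we construct ill-conditioned Gaussian problems in which degree-$t$ models can be accurate in training, but all that are have test risk of order $d^{t+1}$. This order is the largest possible.

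*Key words:* Missing data; Adaptive linear regression; Distributional shift; Lower bounds.

---

## 1. Introduction

The share of missing entries in a data source seldom stays constant, because collection practices change after a model is deployed. Bertsimas et al. (2021) list such shifts as an open question. They also propose adaptive linear regression, a hierarchy that runs from static coefficients, through affine functions of the missingness pattern, to a separate model for every pattern.

When data are missing completely at random (MCAR), the top of this hierarchy is immune to shifts: the best coefficients for a pattern do not depend on how often the pattern occurs. One might therefore expect robustness to improve on the way up. We show that it can deteriorate exponentially, and we determine by how much.

*Contributions and outline.* All results concern population squared-error risk with independent MCAR entries. Section 2 reviews earlier work. Section 3 gives three pairs of matching bounds.

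1. **All rates move from $p$ to $q$, and the condition number is at most $\kappa$.** The worst-case excess test risk of the degree-$t$ least-squares rule has exponential rate $\Lambda^2$ for an explicit $\Lambda(p,q,\kappa)$ (Theorem 1). For $1/(\kappa+1)\le p\le\kappa/(\kappa+1)$, the tolerated shift has order $\sqrt{\kappa p(1-p)}/(\kappa-1)$. In the same range, the threshold for divergence on *fully observed* test data is $p=4\kappa/(\kappa+1)^2$ (Corollary 1).
2. **All rates move from $p$ to $q$, and the covariance is arbitrary.** The worst case is $(\Theta(t))^{2t}$, with no dependence on the dimension (Theorem 2).
3. **Only some rates move, and the covariance is arbitrary.** For fixed $t$, the worst case is $\Theta(d^{t+1})$, hence $\Theta(d^2)$ for affine rules. This lower bound holds for every degree-$t$ rule that is accurate in training, however it was fitted (Theorem 3).

In the first two results, the hard instance and its dimension depend on $t$. For $q=0$, their lower bounds hold along a subsequence.

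*Notation.* Vectors and matrices are bold, $|\cdot|$ is the Euclidean norm, and $\circ$ is the entrywise product. The vector $\mathbf z\in\{0,1\}^d$ marks the *observed* features. We write $z_S=\prod_{j\in S}z_j$ and $(z-\rho)_S=\prod_{j\in S}(z_j-\rho)$. Throughout, $0<p<1$, $0\le q<1$, $q\neq p$, and
$$\rho=1-p,\qquad \sigma_p=\sqrt{p(1-p)},\qquad \sigma_q=\sqrt{q(1-q)}.$$

## 2. Motivating literature review

### 2.1. Adaptive linear regression

Pattern-dependent linear predictors appear in Rostamizadeh et al. (2011). Bertsimas et al. (2021) organize them into a hierarchy, and Bertsimas et al. (2024) add polynomial rules and bound their bias and estimation error. Le Morvan et al. (2020) approximate the Gaussian Bayes predictor by a Neumann series, on which they base the NeuMiss network. Ayme et al. (2023) relate the static rule to ridge regression. These works do not bound the risk of a model fitted at one missing rate and used at another.

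### 2.2. Shifts in missingness

The closest theoretical work is Zhou et al. (2023). They show that an MCAR shift is a covariate shift when the pattern is observed, and they give a moment correction for static linear models. They also give a two-feature example in which the static model becomes arbitrarily bad, as one feature goes from never missing to always missing. They do not analyze adaptive coefficients.

Rockenschaub et al. (2024) study the invariance of the Bayes predictor under ignorable shifts. They also report that NeuMiss networks trained with half of the entries missing can do worse than a constant on complete data. Zhu et al. (2023) and Lee et al. (2025) propose training methods for unknown shifts. We know of no earlier threshold or matching bounds for the adaptive hierarchy under shift.

### 2.3. Approximation vs. extrapolation

A change of measure bounds the test risk through a density ratio, which here is exponential in $d$. Kalavasis et al. (2024) go beyond density ratios for low-degree polynomials. Their Boolean inequality requires a low-degree target, small influences, and a training law obtained by conditioning the test law. Our setting has none of these features.

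The divergence we find resembles that of Runge (1901), where complex singularities defeat polynomial fits of a function that is smooth on the real line. Demanet and Townsend (2019) study the limits of univariate extrapolation. In our problem, the complex variable is the missing rate.

## 3. Limits of adaptivity when the missing rate changes

An *instance* is a centered pair $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$ with $\mathbb E Y^2=1$ and $\boldsymbol\Sigma=\mathbb E[\mathbf X\mathbf X^\top]\succ0$. Let $\mathbf c=\mathbb E[\mathbf XY]$. Under $\mathbb E_q$, the $z_j$ are independent of each other and of $(\mathbf X,Y)$, and each is zero with probability $q$. A rule $\mathbf w:\{0,1\}^d\to\mathbb R^d$ has risk
$$L_q(\mathbf w)=\mathbb E_q\Big(Y-\sum_j z_jw_j(\mathbf z)X_j\Big)^2 .$$
Predicting zero has risk 1. A pattern-dependent intercept would only add its mean square to the risk, so we omit it.

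A rule has *degree $t$* if every $w_j$ is a polynomial of degree at most $t$. Degrees 0 and 1 are the static and affinely adaptive models. We may take $w_j$ to be multilinear and free of $z_j$.

Let $\mathbf w^t$ minimize the training risk $L_p$ over degree-$t$ rules. Let $\mathbf w^\star$ be the fully adaptive rule, which uses $\boldsymbol\Sigma_{OO}^{-1}\mathbf c_O$ on the observed set $O$. It is optimal among rules for every $q$, and it is the Bayes predictor for Gaussian instances.

**DEFINITION 1.** For $1<\kappa<\infty$, let $\mathcal E_t(\kappa)$ be the supremum of $L_q(\mathbf w^t)-L_q(\mathbf w^\star)$ over all dimensions and all instances in which $\boldsymbol\Sigma$ has condition number at most $\kappa$. Let $\mathcal E_t(\infty)=\sup_\kappa\mathcal E_t(\kappa)$.

### 3.1. A first example

The effect is easiest to see with a singular covariance.

EXAMPLE 1. Let $X_1=\dots=X_d=Y$ and $k=t+1$. A degree-$t$ rule predicts $v(\mathbf z)Y$, where $v$ is any polynomial of degree at most $k$ with $v(\mathbf 0)=0$. Write $1-v=\sum_{|S|\le k}e_S(z-\rho)_S$. Training minimizes $\sum e_S^2(p\rho)^{|S|}$ subject to $\sum e_S(-\rho)^{|S|}=1$. The solution is $e_S=(-1/p)^{|S|}/Z$ with $Z=\sum_{i\le k}\binom di(\rho/p)^i$. Hence
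$$L_p(\mathbf w^t)=1/Z,\qquad L_0(\mathbf w^t)=\binom{d-1}{k}^2\Big/Z^2 .$$

**Table 1** Risks in Example 1 for $d=20$ and $p=0.8$.

| Degree $t$ | 0 | 1 | 2 | 8 | 19 |
|---|---|---|---|---|---|
| Training risk | 0.167 | 0.056 | 0.028 | 0.0116 | 0.0115 |
| Risk on complete data | 10.0 | 91.5 | 737 | $1.14\cdot10^6$ | 0 |

This example uses a large shift and perfectly correlated features. The next result needs neither.

### 3.2. The exact rate under a bounded condition number

Let $K=(\kappa+1)/(\kappa-1)$. For $u\in\mathbb C$ and $b>0$, define
$$N(u,b)=\frac{(|u|^2+b^2)(|1-u|^2+b^2)}{b^2}=\big(|u|+|1-u|\big)^2+\Big(b-\frac{|u(1-u)|}{b}\Big)^2. \tag{1}$$
For $R>0$, set
$$\Psi(R)=\inf_{b>0,\ b\ge R\sigma_q}\ \max_{|u-\rho|\le R|q-p|}N(u,b),\qquad \frac1\Lambda=\sup\{R:\Psi(R)<K^2\}.$$
The function $\Psi$ is nondecreasing and unbounded. It tends to $N(\rho,\sigma_p)=1$ as $R\to0$. Thus $0<\Lambda<\infty$.

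**THEOREM 1.** *For every $1<\kappa<\infty$,*
$$\limsup_{t\to\infty}\ \mathcal E_t(\kappa)^{1/t}=\Lambda^2 .$$
*If $q>0$, the limit exists. The same holds when the supremum is restricted to Gaussian $\mathbf X$ and to $Y$ exactly linear in $\mathbf X$.*

The proof is in Appendix A. Informally, in high dimension the training patterns have nearly identical missing rates, and least squares learns something like a Taylor expansion in that rate. A condition number $\kappa$ allows singularities arbitrarily near any point of the ellipse $|u|+|1-u|=K$, which explains the first term of (1). The second term accounts for the randomness of the test patterns.

**COROLLARY 1.** *Suppose $1/(\kappa+1)\le p\le\kappa/(\kappa+1)$, and let*
$$\Delta=\frac{2\sqrt{\kappa p(1-p)}}{\kappa-1}.$$

*(a) We have $\Lambda\ge|q-p|/\Delta$, with equality if $4\kappa q(1-q)\le(\kappa+1)^2(q-p)^2$. In particular, $\Lambda>1$ if $|q-p|>\Delta$.*

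*(b) We have $\Lambda<1$ if $|q-p|<\Delta/2$. If $\sigma_q\le\sigma_p$, then $|q-p|<\Delta$ suffices.*

*(c) For $q=0$, we have $\Lambda^2=\dfrac{(\kappa-1)^2p}{4\kappa(1-p)}$. This exceeds 1 exactly when $p>4\kappa/(\kappa+1)^2$.*

*Proof* Note that $\Delta^2=(K^2-1)\sigma_p^2$ and $p|u|^2+\rho|1-u|^2=\sigma_p^2+|u-\rho|^2$. The hypothesis on $p$ says that $K|\rho-p|\le1$, so some $u$ has $|u|=K\rho$ and $|1-u|=Kp$. This point satisfies $|u-\rho|=\Delta$ and $N(u,b)\ge K^2$ for all $b$. Therefore $\Lambda\ge|q-p|/\Delta$.

The same identity and the AM–GM inequality give
$$N(u,b)\le\frac{(\sigma_p^2+|u-\rho|^2+b^2)^2}{4\sigma_p^2b^2}.$$
Taking $b=K\sigma_p$ shows that $\Psi(R)<K^2$ whenever $R|q-p|<\Delta$ and $R\sigma_q\le K\sigma_p$. This proves (a) and (c), and it proves (b) when $\sigma_q\le\sigma_p$.

Now let $\sigma_q>\sigma_p$ and $a=|q-p|<\Delta/2$. Expanding (1) gives $N(u,b)=1+|u(1-\bar u)-b^2|^2/b^2$. On the circle $|u-\rho|=a$, the number $u(1-\bar u)$ is within $a$ of $\sigma_p^2-a^2$, and at $u=1-q$ it equals $\sigma_q^2$. Hence $N(u,\sigma_q)\le1+4a^2/\sigma_q^2<K^2$ on the circle. As a sum of squared moduli of polynomials in $u$, the function $N$ attains its maximum over a disc on the boundary. By continuity, $\Psi(R)<K^2$ for some $R>1$. □

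For instance, take $\kappa=100$ and $p=0.1$. Then $\Lambda^2\approx2.72$ on complete test data, and $\Lambda^2\approx6.13$ at $q=0.25$.

This divergence is caused by the fitting criterion, since the class does contain a good rule. The following is the classical Chebyshev acceleration (Saad 2003) of the Neumann series in Le Morvan et al. (2020).

**PROPOSITION 1.** *If the condition number is at most $\kappa$, some degree-$t$ rule has excess risk at most $4\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2t+2}$ on every pattern. Consequently, $L_p(\mathbf w^t)-L_p(\mathbf w^\star)$ obeys the same bound.*

*Proof* A rescaled Chebyshev polynomial gives $f$ of degree $t$ with $|1-\lambda f(\lambda)|\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{t+1}$ between the extreme eigenvalues of $\boldsymbol\Sigma$. The rule $f(\boldsymbol\Sigma\,\mathrm{diag}(\mathbf z))\mathbf c$ has degree $t$ and equals $f(\boldsymbol\Sigma_{OO})\mathbf c_O$ on $O$. Its excess risk is at most the square of this bound times $\mathbf c_O^\top\boldsymbol\Sigma_{OO}^{-1}\mathbf c_O$, which is at most 1. □

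### 3.3. Arbitrary covariance

A polynomial of degree $t+1$ can have a mean square under $q$ that is of order $d^{t+1}$ times its mean square under $p$. The least-squares prediction avoids this dependence on $d$, however ill-conditioned the features are. Its worst case is instead superexponential in the degree.

**THEOREM 2.** *There are constants $c_0,C>0$, depending only on $p$ and $q$, such that:*

*(a) $\mathcal E_t(\infty)\le C^{t+1}(t+1)^{2t}$ for all $t\ge0$.*

*(b) If $q>0$, then $\mathcal E_t(\infty)\ge(c_0t)^{2t}$ for all large $t$. If $q=0$, this holds for at least one of any two consecutive large values of $t$.*

The proof is in Appendix B.

### 3.4. When the rate changes for only some features

Theorem 2(a) depends on all rates moving together. Without that assumption, the dimension enters, and no fitting criterion can remove it.

**THEOREM 3.** *Fix $t\ge0$ and $0<\varepsilon<1/2$. There is $c_0=c_0(t,p,q,\varepsilon)>0$ such that, for every large multiple $d$ of $t+2$, some Gaussian instance has the following properties. In testing, a specified set of $d/(t+2)$ features is missing at rate $q$, and the others remain at rate $p$.*

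*(a) The fully adaptive rule has training and test risks at most $\varepsilon$.*

*(b) Some degree-$t$ rule has training risk at most $\varepsilon$.*

*(c) Every degree-$t$ rule with training risk at most $1/2$ has test risk at least $c_0d^{t+1}$.*

*Conversely, in any instance, a degree-$t$ rule with training risk at most 1 has risk at most $C(t,p)\,d^{t+1}$ on every pattern.*

The proof is in Appendix C.

REMARK 1. These instances must be ill-conditioned. If the condition number is at most $\kappa$, the excess risk of $\mathbf w^t$ on every pattern is at most $C(p,\kappa)^{t+1}$. We prove this in Appendix A.2.

### 3.5. Implications for research and practice

1. Validation at the training rate does not certify a choice of degree. The error it measures can fall exponentially while the deployed error rises exponentially, even if the deployed data are complete.
2. For well-conditioned features, Proposition 1 gives a remedy. Its rule depends only on $\boldsymbol\Sigma$ and $\mathbf c$, both of which are identified from the training distribution.
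3. For ill-conditioned features and feature-specific shifts, there may be no rule of the chosen degree that serves both environments. Regularization, reweighting and data augmentation cannot produce one.

## 4. Conclusion

The robustness of fully adaptive regression to MCAR shifts does not extend to its polynomial least-squares approximations. We found the exact worst-case exponent under a condition-number bound and the order of growth without one. We also showed that feature-specific shifts can defeat an entire level of the hierarchy.

Theorems 1 and 2 concern unregularized population least squares, and we have not bounded the dimension that their lower bounds require. It must grow with $t$, since $\mathbf w^t=\mathbf w^\star$ once $t\ge d-1$. The smallest sufficient dimension, the critical case $\Lambda=1$, and the effect of regularization on the threshold remain open.

## Appendix A: Proof of Theorem 1

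The upper bound uses exponentially weighted norms, in the spirit of Combes and Thomas (1973). The lower bound embeds a tridiagonal system in a tree of features. It borrows from the tridiagonal hard instances of convex optimization (Nesterov 2004) and from hierarchical constructions for composite materials (Milton 2002).

### A.1. The residual of the least-squares rule

After multiplying $\mathbf X$ by a scalar, we can write $\boldsymbol\Sigma=\mathbf I-\mathbf G$ with $\|\mathbf G\|\le1/K$. Then $|\mathbf c|^2\le1+1/K$, because $\mathbf c^\top\boldsymbol\Sigma^{-1}\mathbf c\le1$. Define
$$(T\mathbf w)_j=\Big[\sum_iG_{ji}z_iw_i\Big]_{z_j=1},\qquad \mathbf h=\mathbf c-\mathbf w^t+T\mathbf w^t .$$
On the observed set, $\mathbf h_O=\mathbf c_O-\boldsymbol\Sigma_{OO}\mathbf w^t_O$, so the excess risk on that pattern is $\mathbf h_O^\top\boldsymbol\Sigma_{OO}^{-1}\mathbf h_O$. Since $h_j$ is free of $z_j$,
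$$\frac{1-q}{2}\,\mathbb E_q|\mathbf h|^2\le L_q(\mathbf w^t)-L_q(\mathbf w^\star)\le\frac{\mathbb E_q|\mathbf h|^2}{1-1/K}. \tag{2}$$

Let $\Pi$ delete the terms $(z-\rho)_S$ with $|S|>t$. The normal equations say that $\mathbb E_p[z_jfh_j]=0$ for every $f$ of degree at most $t$ that is free of $z_j$. Equivalently, $\Pi\mathbf h=0$. As $T$ raises degrees by at most one,
$$\mathbf w^t=\mathbf c+\Pi T\mathbf w^t,\qquad \mathbf h=(I-\Pi)T\mathbf w^t, \tag{3}$$
and $\mathbf h$ is homogeneous of degree $t+1$ in the variables $z_j-\rho$.

### A.2. Upper bound

We separate a common shift $\delta$ from individual fluctuations $\eta_j$ by substituting
$$z_j=u+\eta_j,\qquad u=\rho+\delta .$$
Let $\mathcal W$ be the space of all vector polynomials $\mathbf W(\delta,\boldsymbol\eta)$ that are multilinear in $\boldsymbol\eta$ and whose $j$th component is free of $\eta_j$. Extend $T$ to $\mathcal W$ by
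$$(T\mathbf W)_j=\Big[\sum_iG_{ji}(u+\eta_i)W_i\Big]_{\eta_j=1-u},$$
and let $\Pi$ delete the monomials of total degree above $t$. Both operators commute with the substitution. Hence the images $\mathbf W^t,\mathbf H$ of $\mathbf w^t,\mathbf h$ satisfy (3).

For any vector polynomial that is multilinear in $\boldsymbol\eta$, put
$$\Big\|\sum_{r,S}\mathbf W_{r,S}\,\delta^r\eta_S\Big\|_{a,b}^2=\sum_{r,S}a^{2r}b^{2|S|}|\mathbf W_{r,S}|^2 ,$$
with $0^0=1$. Under the test law, take $\delta=p-q$. The $\eta_j$ are then independent and centered, with variance $\sigma_q^2$. By homogeneity, each $S$ occurs in $\mathbf H$ with only one power of $\delta$. Therefore
$$\mathbb E_q|\mathbf h|^2=\|\mathbf H\|^2_{|q-p|,\sigma_q}. \tag{4}$$

**LEMMA 1.** *For $a,b>0$, the norm of $T$ on $(\mathcal W,\|\cdot\|_{a,b})$ is at most*
$$\theta(a,b)=K^{-1}\max_{|u-\rho|=a}\sqrt{N(u,b)}.$$

*Proof* By Parseval's identity, $\|\mathbf W\|_{a,b}^2$ is the average of $|\mathbf W|^2$ over the circle $|\delta|=a$ and independent signs $\eta_j=\pm b$. Fix $\delta$ and follow the mean square over $\boldsymbol\eta$ through the three steps of $T$.

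Multiplying each $W_i$ by $u+\eta_i$ scales it by $|u|^2+b^2$, since $W_i$ is free of $\eta_i$. Applying $\mathbf G$ scales it by at most $K^{-2}$. Finally, write the $j$th component as $V+\eta_jV'$, with $V,V'$ free of $\eta_j$. Then
$$|V+(1-u)V'|^2\le\big(1+|1-u|^2/b^2\big)\big(|V|^2+b^2|V'|^2\big),$$
so setting $\eta_j=1-u$ scales it by at most $1+|1-u|^2/b^2$. The product of the three factors is $N(u,b)/K^2$. □

Let $R<1/\Lambda$ and $a=R|q-p|$. Choose a positive $b\ge R\sigma_q$ with $\theta=\theta(a,b)<1$. Both $\Pi$ and $I-\Pi$ are orthogonal projections for $\|\cdot\|_{a,b}$, so (3) gives
$$\|\mathbf H\|_{a,b}\le\theta\|\mathbf W^t\|_{a,b}\le\frac{\theta|\mathbf c|}{1-\theta}.$$
Homogeneity gives $\|\mathbf H\|_{|q-p|,\sigma_q}\le R^{-(t+1)}\|\mathbf H\|_{a,b}$. By (2) and (4),
$$\mathcal E_t(\kappa)\le\kappa\Big(\frac{\theta}{1-\theta}\Big)^2R^{-2(t+1)} .$$
Letting $R\uparrow1/\Lambda$ proves the upper bound.

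For Remark 1, fix a pattern $\mathbf z^\circ$ and substitute $z_j=u_j+\eta_j$ with $u_j=\rho+\delta(z_j^\circ-\rho)$. The proof of Lemma 1 now bounds the squared norm of $T$ by
$$\frac{((\rho+a)^2+b^2)((p+a)^2+b^2)}{K^2b^2}.$$
This is below 1 for $b=\sigma_p$ and a small $a=a(p,\kappa)$. Since $\mathbf h(\mathbf z^\circ)$ is the coefficient of $\delta^{t+1}$ in $\mathbf H$, we get $|\mathbf h(\mathbf z^\circ)|\le a^{-(t+1)}\|\mathbf H\|_{a,b}$, and the remark follows.

### A.3. A family of hard instances

Call $(\zeta,\beta)\in\mathbb R^2$ *admissible* if $\beta>0$ and $\zeta^2+\beta^2=K^{-2}$. Given such a pair, set $D(u)=1-\zeta(2u-1)$ and define polynomials by
$$y_{-1}=0,\qquad y_0=1,\qquad \beta y_{l+1}=Dy_l-\beta u(1-u)y_{l-1}. \tag{5}$$
Then $\deg y_l\le l$, and
$$y_l=\sum_{i=0}^l\mu_+^i\mu_-^{l-i},\qquad\text{where } \mu_\pm \text{ solve }\ \beta\mu^2-D\mu+\beta u(1-u)=0. \tag{6}$$

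**LEMMA 2.** *Let $(\zeta,\beta)$ be admissible, let $s$ be real with $|s-\zeta|\le1/K$, and let $0\le k\le t+1$. Put $F_s=\beta y_{k+1}-s(1-u)y_k$. There are reals $\gamma_0,\dots,\gamma_k$ and a polynomial $g$ of degree at most $t-k$, with $g=0$ if $k=t+1$, such that*
$$\sum_{l=0}^k\gamma_l\,\delta^{t+1-l}\,y_l(\rho+\delta)=1-g(\delta)F_s(\rho+\delta)\quad\text{for all }\delta\in\mathbb C \tag{7}$$
*and*
$$\mathcal E_t(\kappa)\ge\frac{(1-q)(1-\zeta)}2\,\Gamma_t^2,\qquad \Gamma_t^2:=\sum_{l=0}^k\gamma_l^2\,|q-p|^{2(t+1-l)}\sigma_q^{2l}. \tag{8}$$

*Proof* **The instance.** Index the features by words over $\{1,\dots,n\}$. Layer $l\in\{0,\dots,k\}$ contains the words of length $l+1$, and the children of a word are its one-letter extensions. The words in layer 0 count as siblings.

Let $U_l$ be the space of vectors on layer $l$ that sum to zero on every sibling group. Let $J$ map the basis vector of a word to $n^{-1/2}$ times the sum of the basis vectors of its children. This map is an isometry. Let $\mathbf A_0$ be the positive constant unit vector on layer 0. The spaces $\mathbb R\mathbf A_0$, $U_l$ ($l\le k$) and $JU_l$ ($l<k$) are mutually orthogonal. Define
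$$\mathbf G\mathbf A_0=\zeta\mathbf A_0,\qquad \mathbf G\mathbf v=-\zeta\mathbf v+\beta J\mathbf v,\qquad \mathbf GJ\mathbf v=\beta\mathbf v+\zeta J\mathbf v\qquad(\mathbf v\in U_l,\ l<k).$$
Let $\mathbf G$ act as $s-\zeta$ on $U_k$ and as zero on the remaining orthogonal complement. Then $\mathbf G$ is symmetric and $\|\mathbf G\|\le1/K$.

Take $\mathbf X\sim\mathcal N(0,\mathbf I-\mathbf G)$ and $Y=\mathbf A_0^\top\mathbf X/\sqrt{1-\zeta}$. Then $\mathbb EY^2=1$ and $\mathbf c=\sqrt{1-\zeta}\,\mathbf A_0$. By linearity, we may solve (3) with $\mathbf A_0$ in place of $\mathbf c$ and restore the factor at the end.

**Reduction to a tridiagonal system.** Fix $b=\sigma_p$ and a small $a>0$ with $\theta=\theta(a,b)<1$. Errors below are measured in $\|\cdot\|_{a,b}$, as $n\to\infty$ with all other parameters fixed. Define
$$\mathbf B_l=\boldsymbol\eta\circ\mathbf A_l\quad(l\le k),\qquad \mathbf A_{l+1}=J\mathbf B_l\quad(l<k).$$
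The entry of $\mathbf A_l$ at a word in layer $l$ is $n^{-(l+1)/2}$ times the product of the $\eta_i$ over its strict ancestors. Thus the $\delta^r\mathbf A_l$ lie in $\mathcal W$ and are orthogonal. Each is homogeneous of degree $r+l$ and has norm $a^rb^l$.

Averaging $\eta_j$ over $n$ siblings divides its mean square by $n$. So the component of $\mathbf B_l$ orthogonal to $U_l$ has norm $b^{l+1}n^{-1/2}$. With the conventions $\mathbf A_{-1}=\mathbf B_{-1}=\mathbf A_{k+1}=0$, it follows that
$$\begin{aligned}\mathbf G\mathbf A_l&=\beta\mathbf B_{l-1}+\zeta\mathbf A_l+O(n^{-1/2}),\\ \mathbf G\mathbf B_l&=(s1_{l=k}-\zeta)\mathbf B_l+\beta\mathbf A_{l+1}+O(n^{-1/2}).\end{aligned}$$
Setting $\eta_j=1-u$ in component $j$ fixes $\mathbf A_l$ and sends $\mathbf B_l$ to $(1-u)\mathbf A_l$. By the proof of Lemma 1, this operation is bounded uniformly in $n$. Applying it to $\mathbf G(u\mathbf A_l+\mathbf B_l)$ gives $T\mathbf A_l=T_0\mathbf A_l+O(n^{-1/2})$, where
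$$T_0\mathbf A_l=\beta u(1-u)\mathbf A_{l-1}+\big[\zeta(2u-1)+s(1-u)1_{l=k}\big]\mathbf A_l+\beta\mathbf A_{l+1}.$$
Extend $T_0$ so that, like $T$, it commutes with multiplication by $\delta$. It raises total degree by at most one.

Let $\mathcal S$ be the span of the $\delta^r\mathbf A_l$ with $r+l\le t$. In this basis, neither the norm nor the matrix of $\Pi T_0$ depends on $n$. Letting $n\to\infty$ in Lemma 1 shows that $\Pi T_0$ has norm at most $\theta$ on $\mathcal S$. Hence
$$\widehat{\mathbf W}=\mathbf A_0+\Pi T_0\widehat{\mathbf W}$$
has a unique solution $\widehat{\mathbf W}=\sum_lg_l(\delta)\mathbf A_l$ in $\mathcal S$, and the $g_l$ do not depend on $n$. Its residual is homogeneous of degree $t+1$:
$$\widehat{\mathbf H}:=\mathbf A_0-(I-T_0)\widehat{\mathbf W}=\sum_{l=0}^k\gamma_l\delta^{t+1-l}\mathbf A_l. \tag{9}$$

**The two conclusions.** We have
$$\mathbf W^t-\widehat{\mathbf W}=\Pi T(\mathbf W^t-\widehat{\mathbf W})+\Pi(T-T_0)\widehat{\mathbf W}.$$
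Since $\theta<1$, both $\mathbf W^t-\widehat{\mathbf W}$ and $\mathbf H-\widehat{\mathbf H}$ are $O(n^{-1/2})$. On polynomials of degree at most $t+1$, the seminorm in (4) is bounded by $\|\cdot\|_{a,b}$ times a constant independent of $n$. So $\|\mathbf H\|_{|q-p|,\sigma_q}\to\Gamma_t$, and (2) gives (8).

Finally, replace each $\mathbf A_l$ in (9), for $0\le l\le k$, by $y_l(u)$. By (5), this sends $(I-T_0)\mathbf A_l$ to zero for $l<k$ and to $F_s$ for $l=k$. We obtain (7) with $g=g_k$. □

Identity (7) holds at complex rates, and it forces $\Gamma_t$ to be large if the $y_l$ are small there. The next lemma tunes the instance to a given complex rate.

**LEMMA 3.** *Suppose $N(u,b)=K^2$ and $b^2+u(1-u)\ne0$. For some admissible pair, the roots in (6) at $u$ have moduli $b$ and $|u(1-u)|/b$.*

*Proof* Put $\nu=u(1-u)$ and $\omega=b+\nu/b\neq0$. Take
$$\zeta=\frac{2\operatorname{Re}u-1}{K^2},\qquad\beta=\frac{|\omega|}{K^2},\qquad\mu=\frac{b\,\omega}{|\omega|}.$$
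Direct expansion gives $(2\operatorname{Re}u-1)(2u-1)+2\nu=|u|^2+|1-u|^2$. The real part of this identity yields $\zeta^2+\beta^2=N(u,b)/K^4=K^{-2}$. The identity itself yields
$$\zeta(2u-1)+\beta\Big(\mu+\frac\nu\mu\Big)=\frac{|u|^2+|1-u|^2+b^2+|\nu|^2/b^2}{K^2}=1 .$$
So $\mu$ is a root, and the other root is $\nu/\mu$. □

### A.4. Lower bound

Fix $R'>R>1/\Lambda$ and let $a=R|q-p|$. We show that $\mathcal E_t(\kappa)^{1/t}$ has lower limit at least $(R')^{-2}$ if $q>0$, and upper limit at least $(R')^{-2}$ if $q=0$. Letting $R'\downarrow1/\Lambda$ then finishes the proof.

The maximum in $\Psi(R)$ is attained on the circle $|u-\rho|=a$. There, with $x=\operatorname{Re}(u-\rho)\in[-a,a]$,
$$N=\frac{(\rho^2+a^2+b^2+2\rho x)(p^2+a^2+b^2-2px)}{b^2}.$$
This is continuous, concave in $x$, and convex in $b^2$. Since $x$ ranges over a compact interval, the minimax theorem (Sion 1958) lets us exchange the infimum and the maximum. As $\Psi(R)\ge K^2$, some $u$ on the circle satisfies
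$$N(u,b)\ge K^2\quad\text{for all positive }b\ge R\sigma_q. \tag{10}$$

**Case 1: $|u|+|1-u|<K$.** By (1) and (10), $R\sigma_q>\sqrt{|u(1-u)|}$. By continuity, $N(u,b)=K^2$ for some $b$ with $\sqrt{|u(1-u)|}<b\le R\sigma_q$. Lemma 3 gives an admissible pair with $|\mu_\pm|\le R\sigma_q$, so that $|y_l(u)|\le(l+1)(R\sigma_q)^l$.

Apply Lemma 2 with $k=t+1$ and $s=0$. Evaluating (7) at $\delta=u-\rho$ and using Cauchy–Schwarz gives
$$1\le R^{t+1}(t+2)^{3/2}\,\Gamma_t .$$
Together with (8), this proves the claim.

**Case 2: $|u|+|1-u|\ge K$.** The open disc of radius $R'|q-p|$ around $\rho$ contains a nonreal point $u_0$ with $|u_0|+|1-u_0|=K$. Since $u_0$ is nonreal, $u_0(1-u_0)$ is not a nonpositive real number. So Lemma 3 applies at $u_0$ with $b=\sqrt{|u_0(1-u_0)|}$, and it gives roots of equal modulus. Fix this admissible pair.

The rational function
$$\chi(u)=\frac{D(u)^2}{4\beta^2u(1-u)}=\frac{(\mu_++\mu_-)^2}{4\mu_+\mu_-}$$
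is nonconstant and satisfies $\chi(u_0)\in[0,1]$. The numbers $\cos^2(j\pi/(k+2))$, with $k\ge0$ and $1\le j\le k+1$, are dense in $[0,1]$. By the open mapping theorem, $\chi$ takes one of these values at a nonreal point $u_1$ of the same disc. There, $\mu_+/\mu_-$ is a $(k+2)$th root of unity other than 1. By (6),
$$y_{k+1}(u_1)=0,\qquad 0<|u_1-\rho|<R'|q-p| .$$
Fix this $k$ and let $t\ge k$.

*Incomplete test data ($q>0$).* Take $s=0$. At $\delta=u_1-\rho$, the right side of (7) equals 1. Since $\sigma_q>0$, the left side has modulus at most $C(R')^{t}\Gamma_t$, with $C$ independent of $t$. The claim follows from (8).

*Complete test data ($q=0$).* Now $\Gamma_t=|\gamma_0|p^{t+1}$, so we must isolate $\gamma_0$. Put $x=1/\delta$ and $\tilde y_l(x)=x^ly_l(\rho+1/x)$. By Cauchy–Schwarz, $D(\rho)-2\beta\sigma_p\ge1-1/K>0$. Both roots in (6) are therefore positive at $u=\rho$, so $y_l(\rho)>0$ and $\tilde y_l$ has degree exactly $l$.

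For a polynomial of degree at most $k$, let $\mathcal L$ extract the coefficient of $\tilde y_0=1$ in the basis $\tilde y_0,\dots,\tilde y_k$. Set $P=\beta\tilde y_{k+1}$ and $Q=(px-1)\tilde y_k$. For small $s$, the polynomial $P_s=P-sQ$ has degree $k+1$. Dividing (7) by $\delta^{t+1}$ shows that
$$\gamma_0=\mathcal L\big(x^{t+1}\bmod P_s\big).$$
For $f$ of degree at most $k+1$, write $f^\sharp(\xi)=\mathcal L\big[(f(\xi)-f(x))/(\xi-x)\big]$. Inverting $\xi-x$ modulo $P_s$ gives, for large $|\xi|$,
$$\sum_{m\ge0}\mathcal L\big(x^m\bmod P_s\big)\,\xi^{-m-1}=\frac{P^\sharp(\xi)-sQ^\sharp(\xi)}{P(\xi)-sQ(\xi)}. \tag{11}$$

We claim that this fraction is in lowest terms for all but finitely many $s$. First, $P$ and $Q$ are coprime. Indeed, (5) becomes
$$\beta\tilde y_{l+1}=xD(\rho+1/x)\,\tilde y_l-\beta(\rho x+1)(px-1)\,\tilde y_{l-1}.$$
At $x=1/p$ and $x=-1/\rho$, this gives $\tilde y_l=(xD/\beta)^l\ne0$, because $D=1\mp\zeta$ there. At any other point, a common zero of $\tilde y_{k+1}$ and $\tilde y_k$ would propagate down to $\tilde y_0=1$.

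Next, $P^\sharp$ has degree exactly $k$, so $P$ does not divide it. Hence $P^\sharp Q-Q^\sharp P$ is a nonzero polynomial. Any common zero of the numerator and denominator of (11) is one of its finitely many roots. By coprimality, each such root is a zero of $P-sQ$ for at most one $s$. This proves the claim.

Finally, $P$ vanishes at $1/(u_1-\rho)$, whose modulus exceeds $1/(R'p)$. Choose a small real $s$ outside the exceptional set, which Lemma 2 allows because $|\zeta|<1/K$. By continuity of roots, (11) has a pole of modulus greater than $1/(R'p)$. The Cauchy–Hadamard formula gives $\limsup_t|\gamma_0|^{1/t}\ge1/(R'p)$, and (8) completes the proof. □

## Appendix B: Proof of Theorem 2

Throughout this appendix, $k=t+1$.

### B.1. Upper bound

Let $\mathcal H$ be the Hilbert space of square-integrable functions of $(\mathbf X,Y)$, complexified where needed. Let $\mathcal H_S=\operatorname{span}\{X_j:j\in S\}$, with $\mathcal H_\emptyset=\{0\}$, and let
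$$\mathcal C_m=\Big\{\sum_{|S|\le m}z_Sx_S:\ x_S\in\mathcal H_S\Big\}.$$
The predictions of degree-$t$ rules form $\mathcal C_k$. Let $v=\sum z_Sx_S$ be the prediction of $\mathbf w^t$, and let $e=v-Y$. Then $e$ is orthogonal to $\mathcal C_k$ under $\mathbb E_p\langle\cdot,\cdot\rangle$. We evaluate $v$ and $e$ off the cube as multilinear polynomials.

For complex $y\ne-1$, put $u=\rho/(1+y)$ and $\lambda=(1-u)/p$. Define
$$P_y(\mathbf z)=(1+y)^k\,v\big(\mathbf z/(1+y)\big),\qquad Q_y(\mathbf z)=e\big(\mathbf 1-\lambda(\mathbf 1-\mathbf z)\big).$$

**Step 1: orthogonality.** We have $P_y=\sum_S(1+y)^{k-|S|}z_Sx_S$. This is a polynomial of degree at most $t$ in $y$, and its coefficient of $y^r$ lies in $\mathcal C_{k-r}$.

Take $|S|\le k$ and $x\in\mathcal H_S$. By multilinearity,
$$\mathbb E_p\langle Q_y,z_Sx\rangle=\rho^{|S|}\big\langle e(1\text{ on }S,\ u\text{ off }S),\,x\big\rangle .$$
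Expand $\langle e(1\text{ on }S,\ \mathbf z\text{ off }S),x\rangle$ in the monomials $(z-\rho)_{S'}$, with $S'$ disjoint from $S$. Each coefficient is a multiple of $\mathbb E_p\langle e,z_S(z-\rho)_{S'}x\rangle$, which vanishes when $|S|+|S'|\le k$. Since $u-\rho=O(y)$, the display is $O(y^{k-|S|+1})$.

Thus the coefficient of $y^r$ in $Q_y$ is orthogonal to $\mathcal C_{k-r}$. By Parseval's identity, $\mathbb E_p\langle P_y,Q_y\rangle$ has average zero on every circle $|y|=a<1$.

**Step 2: a bound on a small circle.** Write $v(u\mathbf 1+\boldsymbol\eta)=\sum_Sv_S(u)\eta_S$. When $\mathbf z=\rho\mathbf 1+\boldsymbol\eta$, the arguments in $P_y$ and $Q_y$ are $u\mathbf 1+\boldsymbol\eta/(1+y)$ and $u\mathbf 1+\lambda\boldsymbol\eta$. Therefore
$$\mathbb E_p\langle P_y,Q_y\rangle=\sum_S(1+y)^{k-|S|}\bar\lambda^{|S|}\sigma_p^{2|S|}\|v_S(u)\|^2-(1+y)^k\langle v_\emptyset(u),Y\rangle .$$
Take $a=p/(8k)$. On this circle, both $|y|$ and $|\lambda-1|=\rho|y|/(p|1+y|)$ are at most $1/(7k)$. So each multiplier $(1+y)^{k-|S|}\bar\lambda^{|S|}$ is within $\exp(1/7)-1<1/6$ of 1.

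Let $A^2$ be the circle average of $\sum_S\sigma_p^{2|S|}\|v_S(u)\|^2$. Averaging the display, taking real parts and using Step 1 gives $\frac56A^2\le\frac76A$. Thus $A\le7/5$. Moreover,
$$\mathbb E_p\|P_y\|^2=\sum_S|1+y|^{2(k-|S|)}\sigma_p^{2|S|}\|v_S(u)\|^2 . \tag{12}$$
The circle average of (12) is at most $(7A/6)^2<4$. Hence the coefficient of $y^r$ in $P_y$ has norm at most $2(8k/p)^r$.

**Step 3: extrapolation.** At $y=(q-p)/(1-q)$ we have $u=1-q$. Summing the coefficient bounds over $r\le t$ gives $\mathbb E_p\|P_y\|^2\le C_1^kk^{2t}$. Also,
$$\mathbb E_q\|v\|^2=\sum_S\sigma_q^{2|S|}\|v_S(1-q)\|^2,$$
which is at most $C_2^k$ times (12), term by term. Here $C_1$ and $C_2$ depend only on $p$ and $q$. Part (a) follows from $L_q(\mathbf w^t)\le2+2\,\mathbb E_q\|v\|^2$.

### B.2. Lower bound

Apply Lemma 2 with $k=t+1$, $s=0$ and $(\zeta,\beta)=(2\rho-1,\,2\sigma_p)/K$. With $\tilde y_l(x)=x^ly_l(\rho+1/x)$, identity (7) reads
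$$\sum_{l=0}^k\gamma_l\,\tilde y_l(x)=x^k. \tag{13}$$
Keep $t$ fixed and let $\kappa\to\infty$, so that $K\to1$. The roots in (6) become $pu/\sigma_p$ and $\rho(1-u)/\sigma_p$. Hence
$$\tilde y_l(x)\to\sigma_p^l\sum_{i=0}^l(x+1/\rho)^i(x-1/p)^{l-i}=(l+1)\,\sigma_p^l\,\mathbb E(x+\xi)^l,$$
where $\xi$ is uniform on $[-1/p,1/\rho]$. The $l$th limit has degree exactly $l$, so the solutions of the triangular system (13) converge.

The Bernoulli polynomials are defined by $ye^{xy}/(e^y-1)=\sum_i\mathsf B_i(x)y^i/i!$. A direct integration gives
$$\frac1{\mathbb Ee^{y\xi}}=\sum_i\frac{\mathsf B_i(\rho)}{i!}\Big(\frac y{p\rho}\Big)^i .$$
Comparing coefficients of $y^k$ in $e^{xy}=\mathbb Ee^{y(x+\xi)}/\mathbb Ee^{y\xi}$ solves the limiting system. In particular,
$$\gamma_0\to\frac{\mathsf B_k(\rho)}{(p\rho)^k},\qquad \gamma_1\to\frac{k\,\mathsf B_{k-1}(\rho)}{2\sigma_p(p\rho)^{k-1}} .$$

For $i\ge2$, the Fourier series of the Bernoulli polynomials (Olver et al. 2010, §24.8) is
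$$\mathsf B_i(\rho)=-\frac{2\,i!}{(2\pi)^i}\sum_{j\ge1}\frac{\cos(2\pi j\rho-i\pi/2)}{j^i}.$$
The terms with $j\ge2$ sum to $o(1)$ as $i\to\infty$. For one of any two consecutive $i$, the first cosine has modulus at least $1/\sqrt2$. So $|\mathsf B_i(\rho)|\ge i!/(2\pi)^i$ for at least one of any two consecutive large $i$.

Since $1-\zeta\to2p$, inequality (8) yields
$$\mathcal E_t(\infty)\ge c_1\,(k!)^2\Big(\frac{|q-p|}{2\pi p\rho}\Big)^{2k}$$
for some $c_1=c_1(p,q)>0$. If $q>0$, this holds for all large $t$, using either $\gamma_0$ or $\gamma_1$. If $q=0$, it holds for one of any two consecutive large $t$, using $\gamma_0$. Part (b) follows from $k!\ge(k/e)^k$. □

## Appendix C: Proof of Theorem 3

Let $k=t+1$ and $d=(k+1)n$. Constants may depend on $k,p,q,\varepsilon$. The construction is a Gaussian form of additive secret sharing.

**The instance.** Let $Y,U,V_1,\dots,V_k$ be independent standard Gaussians, and let $\bar V$ be the average of the $V_i$. Put $\tau=\lambda n^{k/2}$, where $\lambda>0$ is a small constant chosen below. Form groups $0,\dots,k$, each consisting of $n$ copies of one variable:
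$$X^{(0)}=Y-\tau U,\qquad X^{(i)}=\tau U/k+n^k(V_i-\bar V)\quad(1\le i\le k).$$
In testing, only group 0 changes its missing rate.

This covariance is singular. Adding independent Gaussian noise to each feature makes it nonsingular and can only increase the risk of a rule on each pattern, so it preserves (c). For fixed $n$, small enough noise also preserves strict versions of (a) and (b). It therefore suffices to treat the noiseless instance.

For a rule $\mathbf w$, let $v_i(\mathbf z)$ be the sum of $z_jw_j(\mathbf z)$ over group $i$, and let $\bar v=k^{-1}\sum_{i\ge1}v_i$. The risk on a pattern is
$$(1-v_0)^2+\tau^2(\bar v-v_0)^2+n^{2k}\sum_{i\ge1}(v_i-\bar v)^2. \tag{14}$$

**Proof of (a).** We have $Y=\sum_{i=0}^kX^{(i)}$. Under both mechanisms, every group has an observed member with probability tending to 1. On all other patterns, the fully adaptive risk is at most 1.

**Proof of (b).** Let $\hat z_i$ be the observed fraction of group $i$. Take
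$$v_1=\dots=v_k=\rho^{-k}\prod_{l=1}^k\hat z_l,\qquad v_0=v_1-\rho^{-k}\prod_{l=1}^k(\hat z_l-\hat z_0).$$
Each $v_i$ is $\hat z_i$ times a polynomial of degree at most $t$, so these sums come from a degree-$t$ rule. In training, the first term of (14) has mean $o(1)$ and the third is zero. By Hölder's inequality and binomial moment bounds, $\mathbb E_p\prod_l(\hat z_l-\hat z_0)^2=O(n^{-k})$. The training risk is thus at most $C(k,p)\lambda^2+o(1)$. Choose $\lambda$ so that $C(k,p)\lambda^2<\varepsilon/2$.

**Proof of (c).** For a multilinear $f=\sum_{|S|\le k}f_S(z-\rho)_S$, let $\phi_f(x_0,\dots,x_k)$ be the polynomial obtained by replacing every $z_j$ in group $i$ by $x_i$. It is the mean of $f$ when group $i$ is observed at rate $x_i$. Each of its Taylor coefficients of order $r$ at $(\rho,\dots,\rho)$ is a sum of at most $d^r$ of the $f_S$ with $|S|=r$. By Cauchy–Schwarz, that coefficient has modulus at most
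$$d^{r/2}\sigma_p^{-r}\big(\mathbb E_pf^2\big)^{1/2}. \tag{15}$$

Suppose the training risk is at most $1/2$. All error terms below are uniform over such rules.

By (14) and (15), every coefficient of $\phi_{v_i}-\phi_{\bar v}$ is $o(1)$ for $i\ge1$. Each $\phi_{v_i}$ is divisible by $x_i$. The only monomial of degree at most $k$ that is divisible by all of $x_1,\dots,x_k$ is their product. Hence $\phi_{\bar v}=\alpha x_1\cdots x_k+o(1)$ coefficientwise, for some $\alpha$.

Let $\psi(x)=\phi_{\bar v-v_0}(x,\rho,\dots,\rho)$. By (14) and (15), its Taylor coefficients at $\rho$ of order below $k$ are $O(n^{(k-1)/2}/\tau)=o(1)$. So for some $\alpha'$,
$$\psi(x)=\alpha'(x-\rho)^k+o(1)\quad\text{uniformly on }[0,1].$$
Evaluating at $x=\rho$ gives $\alpha\rho^k=\mathbb E_pv_0+o(1)$. Evaluating at $x=0$, where $\phi_{v_0}$ vanishes, gives $\alpha'(-\rho)^k=\alpha\rho^k+o(1)$. Consequently,
$$\psi(1-q)=\Big(\frac{q-p}{\rho}\Big)^k\,\mathbb E_pv_0+o(1).$$
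The first term of (14) forces $\mathbb E_pv_0\ge1-2^{-1/2}$. By Jensen's inequality applied to the second term, the test risk is at least $\tau^2\psi(1-q)^2$, which is at least $c_0d^k$ for large $n$.

**The converse.** In any instance, expand the prediction as $v=\sum_{|S|\le k}v_S(z-\rho)_S$, with coefficients in $\mathcal H$. A training risk of at most 1 gives $\sum_S\sigma_p^{2|S|}\|v_S\|^2\le4$. By Cauchy–Schwarz, on every pattern,
$$\|v(\mathbf z)\|^2\le4\sum_{r\le k}\binom dr\sigma_p^{-2r}=O(d^k).$$
The risk on that pattern is at most $2+2\|v(\mathbf z)\|^2$. □
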